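\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=65pt]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\un}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Loss}{Loss}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The cost of learning nonlinear control variates\\ for parameter-dependent expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of function evaluations needed to compute, within $\eps$, the expectations of $P$ random variables $f_\mu(Z)$ with values in $[0,1]$. Reduced basis control variates improve on the Monte-Carlo cost $P\eps^{-2}$ when the family is close to a linear space of small dimension. We show that a nonlinear reduced model can serve the same purpose, even when it is unknown. We consider two nonlinear widths $\rho_n$. The first uses piecewise polynomial circuits of bounded depth, with $n$ latent variables for $\mu$ and $n$ for $Z$. The second uses clipped inner products of vectors with bounded norms. For both, we give an algorithm whose expected cost, learning included, is at most
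$\min_n\{n\eps^{-2}+P\sqrt n\,\eps^{-1}+P\rho_n^2\eps^{-2}\}$ up to logarithmic factors. A worst-case lower bound of the same form holds for every prescribed decay of these widths. The algorithm has no offline phase, and its answers are accurate with high probability for every $[0,1]$-valued family. For the second width, it runs in polynomial time. The list of parameters must not depend on the answers. A variant removes this restriction for finite parameter sets, at the same cost up to logarithms when $P\ge\eps^{-2}$.
\end{abstract}

\section{Introduction}

This article determines, up to logarithmic factors, the worst-case cost of computing many expectations of bounded functions which are close to an unknown nonlinear reduced model.

\medskip

Let $\cP$ be a set of $P$ parameter values, let $Z$ be a random variable, and let $f_\mu$, $\mu\in\cP$, be functions with values in $[0,1]$. We want all the numbers $\E[f_\mu(Z)]$ within an error $\eps$. Each value $f_\mu(z)$ typically requires one run of a simulation code, so the cost of a method is its number of evaluations. Plain Monte-Carlo sampling costs about $P\eps^{-2}$.

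\medskip

Boyaval and Leli\`evre~\cite{BL,Boyaval} lower this cost with control variates taken in the span of a few snapshots $f_{\mu_1},\dots,f_{\mu_n}$, which a greedy algorithm selects offline. The selection relies on variances which must themselves be sampled. Blel, Ehrlacher and Leli\`evre~\cite{BEL} proved that it remains a weak greedy algorithm with high probability if the samples are large enough, for bounded Lipschitz functions and under an exponential moment condition. Their sample sizes deteriorate with the dimension of $Z$, and their computations use a heuristic test instead.

Two questions come out of that work. What does variance reduction cost once the learning and the testing of the control variates are counted? And must the reduced model be linear? The second question matters because a single threshold, as in a failure probability, can destroy the decay of the Kolmogorov widths (see Section~\ref{sec:majority}).

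\medskip

Our main result answers both questions for the two classes of nonlinear models defined in Section~\ref{sec:widths}. Let $\rho_n$ be the smallest $L^2$ error, uniformly in $\mu$, of a model of size $n$. Then all the expectations can be computed at an expected cost of
\begin{equation}\label{eq:Phi}
\Phi(\rho):=\min_{n\ge1}\left\{\frac{n}{\eps^2}+\frac{P\sqrt n}{\eps}+\frac{P\rho_n^2}{\eps^2}\right\},
\end{equation}
up to logarithmic factors (Theorem~\ref{th:main}). Conversely, for every non-increasing sequence $\rho$ in $[0,1]$, every algorithm needs a constant times $\Phi(\rho)$ evaluations on some family whose widths are bounded by $\rho$ (Theorem~\ref{th:lower}). The first and last terms in~\eqref{eq:Phi} are what a reduced basis method would pay for a known linear model of the same size and accuracy. Passing to an unknown nonlinear model thus adds about $\sqrt n/\eps$ evaluations per parameter.

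The algorithm does not know the model, its size or its accuracy. It uses no regularity in $z$ or in $\mu$, and it treats the parameters one after the other, without a trial set. It runs in polynomial time for one of the two classes; for the other, we only bound the number of evaluations. The parameters must not depend on earlier answers. Theorem~\ref{th:adaptive} allows such a dependence within a finite parameter set, with $\sqrt{nP}$ in place of $n$ in the first term of~\eqref{eq:Phi}.

\medskip

Several earlier works treat related settings. Heinrich and Sindambiwe~\cite{HS} found the complexity of parametric integration in known smoothness classes, by an early multilevel Monte-Carlo method (see also~\cite{Giles}). Heinrich~\cite{Heinrich} treats tables of values subject only to a norm bound. The cost of fitting linear control variates is studied in~\cite{PS,XKKN}, and optimal sampling designs for a known covariance matrix in~\cite{MultiPPI}. Neural control variates which depend on a parameter are proposed in~\cite{SO}. The closest bound in form is due to Gokhale, Khodak and Silwal~\cite{GKS}. They integrate a sequence of $P$ bounded functions at cost $\ell\eps^{-2}+P\eps^{-1}$, up to a logarithm, where $\ell$ is the length of the sequence in $L^2$. This gives a gain when consecutive functions are close, which we do not assume.

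Our proof rests on a reduction from the computation of expectations to the sequential prediction of the entries of a table. It combines multilevel telescoping~\cite{HS,Giles}, repeated halving of a sample~\cite{MWW} and the online-to-batch conversion~\cite{Littlestone,CCG}. The prediction rules are adapted from learning theory and are credited where they are used. To our knowledge, the reduction and the characterization~\eqref{eq:Phi} are new.

\medskip

Section~\ref{sec:motivation} recalls the cost of reduced basis control variates and defines the nonlinear widths. Section~\ref{sec:algo} contains the algorithm, the results and their proofs. Section~\ref{sec:tests} applies them to three test cases.

\section{Motivation: from reduced bases to nonlinear widths}\label{sec:motivation}

\subsection{The cost of a reduced basis control variate}

Let $Z$ take values in an arbitrary measurable space $\mathcal Z$, with law $\nu$, and let $f_\mu:\mathcal Z\to[0,1]$ be measurable for all $\mu\in\cP$. We write $\|\cdot\|$ for the norm of $L^2(\nu)$ and $\E_{\Zb}(f)$ for the mean of $f$ over a finite sample $\Zb$. With $g_\mu:=f_\mu-\E[f_\mu(Z)]$, the Kolmogorov widths of the family are
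$$
d_n:=\inf_{\dim V\le n}\ \max_{\mu\in\cP}\ \inf_{v\in V}\|g_\mu-v\|.
$$
The method of~\cite{BL} uses a linear combination $\overline f_\mu$ of $n$ snapshots and returns
$$
\E_{\Zb^{\rm ref}}(\overline f_\mu)+\E_{\Zb^{\rm small}}(f_\mu-\overline f_\mu).
$$
The snapshots are evaluated on about $\eps^{-2}$ reference points. If their span is as accurate as the best $n$-dimensional space, the small sample has about $d_n^2\eps^{-2}$ points. Leaving aside the search for the snapshots, the nominal cost is therefore
\begin{equation}\label{eq:RB}
\frac{n}{\eps^2}+\frac{Pd_n^2}{\eps^2}.
\end{equation}

\subsection{Nonlinear widths}\label{sec:widths}

A linear reduced model reads $f_\mu(z)\approx\langle a(\mu),b(z)\rangle$, where $b$ lists the basis functions and $a$ the coefficients. We keep the latent variables $a(\mu)$ and $b(z)$ but combine them nonlinearly, in the spirit of manifold widths~\cite{DHM}. The maps $a$ and $b$ are arbitrary, except that $b$ is measurable. We set $\clip(x):=\min(1,\max(0,x))$.

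Fix an integer $q\ge1$ once and for all. A \emph{circuit of size $n$} has inputs $(a,b)\in\R^n\times\R^n$ and at most $n^2$ gates, arranged in at most $q$ layers. Each gate forms a real polynomial of degree at most two in the inputs and in the outputs of earlier layers. It outputs either the value of this polynomial or the indicator that this value is positive. The circuit uses at most $n^2$ monomials in total. It computes the function $F=\clip(y)$, where $y$ is the output of a designated gate.

\medskip
\noindent\textbf{Model (A) of size $n$:} for some circuit $F$ of size $n$,
$$
f_\mu(z)=F(a(\mu),b(z))+\zeta_\mu(z).
$$

\noindent\textbf{Model (B) of size $n$:} for maps $a,b$ into a separable real Hilbert space with $|a(\mu)|\le1$ and $|b(z)|\le\sqrt n$,
$$
f_\mu(z)=\clip\big(\langle a(\mu),b(z)\rangle+\zeta_\mu(z)\big).
$$

We call $\zeta$ the \emph{residual} of the model. The widths $d_n^A$ and $d_n^B$ are the infima of $\max_\mu\|\zeta_\mu\|$ over the models of size $n$ of each type. Both are non-increasing in $n$ and at most $1$.

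Since $\clip\langle a,b\rangle$ is a circuit, $d_{n+1}^A\le d_n$, where the extra variable accounts for the means. Type (A) also contains $\un_{\langle a,b\rangle>0}$ and, for suitable $q$ and $n$, any clipped ReLU network in the latent variables. In type (B) the dimension is unrestricted and a norm bound takes its place.

\section{Control variates learned by Monte-Carlo sampling}\label{sec:algo}

From now on, $0<\eps\le1/3$, $0<\delta\le1/4$ and $L:=\ln(P/(\eps\delta))$. The letter $C$ denotes constants depending at most on $q$, and $c$ denotes positive absolute constants.

\subsection{Presentation of the algorithm}

A \emph{forecaster} for $M\times P$ tables is a measurable rule which maps each finite list of revealed entries of a table $A\in[0,1]^{M\times P}$ to a forecast $Y\in[0,1]^{M\times P}$. Entries are revealed one at a time, possibly with repetitions. Revealing the entry $e$ causes the loss $(Y_e-A_e)^2$, where $Y$ is the forecast held just before. We write $\Loss$ for the sum of these losses.

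Let $J$ be the smallest positive integer such that
\begin{equation}\label{eq:J}
N:=2^J\ge\frac{4(J+1)\tau}{\eps^2},\qquad\text{where }\tau:=\ln\frac{(J+2)P}{\delta}.
\end{equation}
Then $\tau\ge1$, $J+\tau\le CL$ and $N\le CL^2\eps^{-2}$.

\bigskip
\noindent\textbf{\underline{Predict-and-Halve Algorithm}:}

\medskip
\textbf{Initialization:} Draw a sample $\Zb^J$ of $N$ independent copies of $Z$. For $j=J,\dots,1$, draw independent uniform signs $\xi^j_k$, $1\le k\le 2^{j-1}$, and define the sample $\Zb^{j-1}$ by
$$
Z^{j-1}_k:=Z^j_{2k-1}\ \text{ if }\xi^j_k=1,\qquad Z^{j-1}_k:=Z^j_{2k}\ \text{ if }\xi^j_k=-1.
$$
Let $A^j$ be the table $(f_\mu(Z^j_i))_{i,\mu}$, with columns $A^j_\mu$. No entry is evaluated yet. Attach a separate forecaster to each of $A^1,\dots,A^J$.

\medskip
\textbf{Treatment of a parameter $\mu$:} For each level $j=1,\dots,J$, set $M:=2^j$ and repeat the following steps for $t=1,\dots,M$.
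\begin{enumerate}
\item Let $Y_t\in[0,1]^M$ be column $\mu$ of the current forecast at level $j$.
\item Draw $i_t$ uniformly in $\{1,\dots,M\}$, evaluate $A^j_\mu(i_t)$, and reveal it to the forecaster of level $j$ only.
\item Set $S_t:=\sum_{s\le t}\big(Y_s(i_s)-A^j_\mu(i_s)\big)^2$. If
\begin{equation}\label{eq:test}
2(S_t+\tau)\le tM/N,
\end{equation}
set $B^j_\mu:=\frac1t\sum_{s\le t}Y_s$ and go to the next level.
\end{enumerate}
If~\eqref{eq:test} never holds, evaluate the whole column, without revealing it, and set $B^j_\mu:=A^j_\mu$. Once all levels are done, return
\begin{equation}\label{eq:est}
\widehat m_\mu:=f_\mu(Z^0_1)-\sum_{j=1}^JD_j(B^j_\mu),\qquad\text{where }D_j(v):=2^{-j}\sum_{k=1}^{2^{j-1}}\xi^j_k\,(v_{2k-1}-v_{2k}).
\end{equation}

\medskip
The number $D_j(v)$ is the mean of $v$ over the retained half of $\Zb^j$, minus its mean over all of $\Zb^j$. Thus $B^j_\mu$ is a control variate for the error made by discarding half of the sample, and~\eqref{eq:test} checks that it is accurate enough for this task.

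\subsection{Main theoretical results}

We now state our results. The three theorems are proved in Sections~\ref{sec:proof1}, \ref{sec:proof2} and~\ref{sec:proof3}.

\begin{theorem}\label{th:main}
Let $X\in\{A,B\}$. There exist forecasters, depending only on $P,\eps,\delta$ and $q$, with the following property. For every law $\nu$ and every family of $P$ measurable functions with values in $[0,1]$, presented in an order fixed in advance, the Predict-and-Halve Algorithm satisfies
\begin{equation}\label{eq:reliable}
\Prob\Big[\max_{\mu\in\cP}\big|\widehat m_\mu-\E[f_\mu(Z)]\big|\le\eps\Big]\ge1-\delta,
\end{equation}
and its expected number of evaluations is at most
$$
CL^4\,\Phi(d^X)=CL^4\min_{n\ge1}\left\{\frac{n}{\eps^2}+\frac{P\sqrt n}{\eps}+\frac{P(d^X_n)^2}{\eps^2}\right\}.
$$
For $X=B$, the algorithm uses only arithmetic operations and exponentials of symmetric matrices, whose number and size are polynomial in $P$, $1/\eps$ and $\ln(1/\delta)$.
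\end{theorem}

The lower bound applies to a larger class of methods. They may be randomized, know $\nu$, and evaluate any $f_\mu$ at any point, adaptively and in any order.

\begin{theorem}\label{th:lower}
Let $\rho=(\rho_n)_{n\ge1}$ be a non-increasing sequence in $[0,1]$. Let $\mathcal C_\rho$ be the class of pairs $(\nu,(f_\mu)_{\mu\in\cP})$, with $[0,1]$-valued functions, such that $\max(d_n^A,d_n^B)\le\rho_n$ for all $n$. Consider an algorithm which, for each element of $\mathcal C_\rho$ and each $\mu$, returns $\E[f_\mu(Z)]$ within $\eps$ with probability at least $3/4$. Then its expected number of evaluations is at least $c\,\Phi(\rho)$ on some element of $\mathcal C_\rho$.
\end{theorem}

\begin{corollary}\label{cor:rates}
Let $s>0$ and $X\in\{A,B\}$. Over the $[0,1]$-valued families with $d^X_n\le n^{-s}$ for all $n$, the smallest worst-case expected cost of achieving~\eqref{eq:reliable} lies between $c$ and $CL^4$ times
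$$
P^{\frac1{2s+1}}\,\eps^{-2}+P\,\eps^{-1-\frac1{4s+1}}.
$$
Over those with $d_r^X=0$, for a given integer $1\le r\le\min(P,\eps^{-2})$, it lies between $c$ and $CL^4$ times $r\eps^{-2}+P\sqrt r\,\eps^{-1}$.
\end{corollary}

\begin{proof}
It suffices to estimate $\Phi$. In the first case, set $n_1:=P^{1/(2s+1)}$ and $n_2:=\eps^{-2/(4s+1)}$. For all $n$, we have $n+Pn^{-2s}\ge n_1$ and $\sqrt n+n^{-2s}/\eps\ge\sqrt{n_2}$, which gives the lower estimate. The choice $n=\lceil\min(n_1,n_2)\rceil$ gives the upper one. In the second case, take $\rho_n=\un_{n<r}$. The terms of~\eqref{eq:Phi} with $n<r$ are at least $P\eps^{-2}$, hence at least half of the term with $n=r$.
\end{proof}

In calibration or optimization, the next parameter depends on the previous answers. The next result covers this situation.

\begin{theorem}\label{th:adaptive}
Let $(f_\mu)_{\mu\in\mathcal Q}$ be a finite $[0,1]$-valued family with widths $d_n^X$, $X\in\{A,B\}$. Suppose that $P$ parameters in $\mathcal Q$ are submitted successively, each chosen as a function of the earlier answers. There is an algorithm, depending only on $X,P,|\mathcal Q|,\eps,\delta$ and $q$, whose $P$ answers are all within $\eps$ with probability at least $1-\delta$, and whose expected number of evaluations is at most
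$$
C\,(L+\ln|\mathcal Q|)^{3/2}\min_{n\ge1}\left\{\frac{\sqrt{nP}}{\eps^2}+\frac{P\sqrt n}{\eps}+\frac{P(d^X_n)^2}{\eps^2}\right\}.
$$
\end{theorem}

When $P\ge\eps^{-2}$, this minimum is at most $2\Phi(d^X)$. We do not know whether the term $\sqrt{nP}\eps^{-2}$ is needed for smaller $P$.

\begin{remark}
Lemmas~\ref{lem:reliable} and~\ref{lem:cost} below hold for arbitrary forecasters. One may therefore use a reduced basis, a kernel method or a neural network for which no theory is available. A poor forecaster increases the cost but does not affect~\eqref{eq:reliable}. In this sense, \eqref{eq:test} is a rigorous counterpart of the heuristic test of~\cite{BEL}.
\end{remark}

\begin{remark}
For $X=A$, our forecaster averages over exponentially many tables, so the result concerns evaluations only. Also, since $d^A_{n+1}\le d_n$, Theorem~\ref{th:main} applies to families with prescribed Kolmogorov widths. We do not claim that it is sharp on this smaller class.
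\end{remark}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof1}

We first analyze the algorithm for arbitrary forecasters, and then construct suitable ones. We may assume that all the indices $i_t$, for all levels and parameters, are drawn in advance.

\begin{lemma}\label{lem:reliable}
For any forecasters, \eqref{eq:reliable} holds.
\end{lemma}

\begin{proof}
Fix $\mu$. Set $R^j:=A^j_\mu-B^j_\mu$ and let $\mathcal G_j$ be the event $\sum_iR^j(i)^2\le4^j/N$. We first show that
\begin{equation}\label{eq:Gj}
\Prob[\mathcal G_j]\ge1-e^{-\tau}.
\end{equation}
Let $M=2^j$ and let $\ell_s\in[0,1]$ be the $s$-th term of $S_t$. Its conditional mean, given everything observed before $i_s$, is
$$
\overline\ell_s=\frac1M\sum_{i=1}^M\big(Y_s(i)-A^j_\mu(i)\big)^2.
$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(\overline\ell_s/2-\ell_s)\big)$ is a supermartingale. By optional stopping and Markov's inequality, with probability at least $1-e^{-\tau}$ we have $\sum_{s\le t}\overline\ell_s\le2(S_t+\tau)$ at the last step $t$. If~\eqref{eq:test} holds at this step, convexity then gives
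$$
\frac1M\sum_iR^j(i)^2\le\frac1t\sum_{s\le t}\overline\ell_s\le\frac MN.
$$
Otherwise $R^j=0$. This proves~\eqref{eq:Gj}.

Since $D_j(A^j_\mu)=\E_{\Zb^{j-1}}(f_\mu)-\E_{\Zb^j}(f_\mu)$, formula~\eqref{eq:est} telescopes to
$$
\widehat m_\mu=\E_{\Zb^J}(f_\mu)+\sum_{j=1}^JD_j(R^j).
$$
On $\bigcap_j\mathcal G_j$, the error is therefore equal to
$$
U:=\E_{\Zb^J}(f_\mu)-\E[f_\mu(Z)]+\sum_{j=1}^J\un_{\mathcal G_j}D_j(R^j).
$$
Let $\mathcal F_j$ be generated by $\Zb^J$, all the random indices, and the signs $\xi^{j'}$ with $j'>j$. The parameters are fixed in advance and the levels exchange no information. Hence $R^j$ is $\mathcal F_j$-measurable, while $\xi^j$ is independent of $\mathcal F_j$. On $\mathcal G_j$, the squares of the coefficients of the signs in $D_j(R^j)$ sum to at most $2\cdot4^{-j}\sum_iR^j(i)^2\le2/N$. Thus, for all $\lambda\in\R$,
$$
\E\big[\exp\big(\lambda\un_{\mathcal G_j}D_j(R^j)\big)\,\big|\,\mathcal F_j\big]\le e^{\lambda^2/N}.
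$$
We apply this for $j=1,2,\dots,J$ in turn, and then apply Hoeffding's lemma to $\E_{\Zb^J}(f_\mu)$. This gives $\E[e^{\lambda U}]\le e^{\lambda^2(J+1)/N}$, and by~\eqref{eq:J},
$$
\Prob[|U|>\eps]\le2\exp\left(-\frac{N\eps^2}{4(J+1)}\right)\le2e^{-\tau}.
$$
The failure probability for $\mu$ is at most $(J+2)e^{-\tau}=\delta/P$. A union bound concludes the proof.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $\Loss_j$ be the total loss of the forecaster of level $j$. Assume that $\E[\Loss_j]\le2^jh+K$ for all $j$, with $h,K\ge0$. Then the expected number of evaluations is at most
$$
P+4hNJ+8\sqrt{PN(2K+3P\tau)}.
$$
\end{lemma}

\begin{proof}
Suppose that level $j$ makes $t$ steps for the parameter $\mu$, and let $M=2^j$. It uses at most $2t$ evaluations, because the whole column is evaluated only if $t=M$. Either $t=1$ or~\eqref{eq:test} fails at step $t-1$. In both cases,
$$
t\le1+2(S_t+\tau)\frac NM\le(2S_t+3\tau)\frac NM.
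$$
We sum over $\mu$ and also use $t\le M$. The expected cost of level $j$ is then at most
$$
2\min\big\{2^jP,\ 2^{-j}N(2\E[\Loss_j]+3P\tau)\big\}\le4hN+2\min\big\{2^jP,\ 2^{-j}N(2K+3P\tau)\big\}.
$$
We conclude with the inequality $\sum_j\min(2^jx,2^{-j}y)\le4\sqrt{xy}$, and add the $P$ evaluations at $Z^0_1$.
\end{proof}

We shall use two classical facts.

\medskip
\noindent\textbf{Exponential weights} (see~\cite[Section~3.3]{CBL}). Take finitely many forecasters, with positive weights $\pi_k$ summing to $1$. Average their forecasts with weights proportional to $\pi_ke^{-\Loss^{(k)}/2}$, where $\Loss^{(k)}$ is the current loss of the $k$-th one. The resulting forecaster satisfies
\begin{equation}\label{eq:EW}
\Loss\le\Loss^{(k)}+2\ln(1/\pi_k)\qquad\text{for all }k.
\end{equation}
Indeed, $y\mapsto e^{-(y-x)^2/2}$ is concave on $[0,1]$ for $x\in[0,1]$, so that $\sum_k\pi_ke^{-\Loss^{(k)}/2}\le e^{-\Loss/2}$ by induction.

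\medskip
\noindent\textbf{Sign patterns} (see~\cite[Theorem~6.2.1]{Matousek}). If $s\ge v\ge2$, then $s$ real polynomials of degree at most $D$ in $v$ variables take at most $(50Ds/v)^v$ sign vectors in $\{-,0,+\}^s$. In particular, they take at most $(50Ds)^v$ sign vectors, and this weaker bound also holds for $1\le s<v$.

\begin{lemma}\label{lem:forecast}
Let $X\in\{A,B\}$ and $M\ge1$. There is a forecaster for $M\times P$ tables with the following property. Suppose that the table $(f_\mu(z_i))_{i,\mu}$ has a model of type $X$ and size $n\le P$, with residual $\zeta$. Then, for every sequence of at most $MP$ revealed entries $(i_t,\mu_t)$,
\begin{equation}\label{eq:regret}
\Loss\le2\sum_t\zeta_{\mu_t}(z_{i_t})^2+Cn(M+P)\ln(2MP).
\end{equation}
For $X=B$, the forecaster uses $O(MP^2)$ exponentials of symmetric matrices of order $M+P$, and polynomially many scalar operations.
\end{lemma}

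\begin{proof}[Proof for $X=A$]
We count tables through sign patterns, as in~\cite{SAJ}, and proceed layer by layer, as in~\cite{BMM}. Let $\mathcal T_n$ be the set of all tables $(F(a_\mu,b_i))_{i,\mu}$, rounded down to multiples of $1/(MP)$, where $F$ is a circuit of size $n$ and $a_\mu,b_i\in\R^n$.

A circuit consists of a wiring and of at most $n^2$ real coefficients. The wiring specifies the layer and type of each gate, the gate and factors of each monomial, and the output gate. There are at most $(2qn)^{Cn^2}$ wirings. For a fixed wiring, the table is a function of the coefficients and of the vectors $a_\mu,b_i$, that is, of
$$
v:=n^2+nP+nM\le2n(M+P)
$$
real variables.

Suppose that $\R^v$ has been split into pieces on each of which, for all $MP$ entries, every gate of the first $l$ layers outputs a polynomial of degree at most $3^l$. On one piece, the gates of the next layer form at most $n^2MP\le(MP)^3$ polynomials of degree at most $3^{l+1}$. Splitting the piece according to their signs gives the same property for $l+1$. After the last layer, we split once more according to the signs of $y-k/(MP)$, for the output $y$ of each entry and for $1\le k\le MP$. The rounded table is constant on each final piece. Therefore
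$$
|\mathcal T_n|\le(2qn)^{Cn^2}\big(50\cdot3^q(MP)^3\big)^{(q+1)v},\qquad\text{so that}\qquad\ln|\mathcal T_n|\le Cn(M+P)\ln(2MP).
$$

Regard each element of $\mathcal T_n$, $1\le n\le P$, as a constant forecaster with weight $1/(P|\mathcal T_n|)$, and use exponential weights. The rounded table of the given model has loss at most $2\sum_t\zeta_{\mu_t}(z_{i_t})^2+2$. Hence~\eqref{eq:EW} gives~\eqref{eq:regret}.
\end{proof}

\begin{proof}[Proof for $X=B$]
By~\eqref{eq:EW}, it suffices to build one forecaster for each $n\le P$. We use matrix exponentiated gradient steps~\cite{TRW}, in the manner of~\cite{HKS}, and treat the clipping as in~\cite{HKW}.

Index the canonical basis $(e_k)$ of $\R^{M+P}$ by the rows and the columns of the table. The forecaster holds a positive definite matrix $W$, initially $I$, and predicts $Y_{i\mu}=\clip(\sqrt n\,W_{i\mu})$. A \emph{step} along a symmetric matrix $G$ replaces $W$ by $\exp(\ln W-G)$. When the entry $(i,\mu)$ is revealed, we set $r:=Y_{i\mu}-f_\mu(z_i)$ and take a step along
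\begin{equation}\label{eq:step}
G=\frac{r}{8\sqrt n}\big(e_ie_\mu^T+e_\mu e_i^T\big).
\end{equation}
Then, as long as some diagonal entry $W_{kk}$ exceeds $2$, we take a \emph{repair step} along $G=\frac13e_ke_k^T$.

Let $W^*$ be the Gram matrix of the vectors $b(z_i)/\sqrt n$ and $a(\mu)$, with its diagonal entries raised to $1$. It is positive semidefinite. The potential
$$
\Delta(W):=\tr\big(W^*\ln W^*-W^*\ln W-W^*+W\big)
$$
is non-negative by Klein's inequality. Since $\tr W^*=M+P$, we have $\Delta(I)\le(M+P)\ln(M+P)$. We use the Golden--Thompson inequality $\tr e^{H+H'}\le\tr(e^He^{H'})$ for symmetric matrices, and the bound $e^{-x}\le1-x+x^2$ on $[-1,1]$. They show that a step changes $\Delta$ by at most
\begin{equation}\label{eq:change}
\tr\big((W^*-W)G\big)+\tr(WG^2).
\end{equation}
For a repair step, \eqref{eq:change} equals $\frac13-\frac29W_{kk}\le-\frac19$.

For the step~\eqref{eq:step}, write $u=\langle a(\mu),b(z_i)\rangle$, $\widehat u=\sqrt n\,W_{i\mu}$ and $\zeta=\zeta_\mu(z_i)$, so that $r=\clip(\widehat u)-\clip(u+\zeta)$. The function $\clip$ is non-decreasing and $1$-Lipschitz. Hence $r(\widehat u-u-\zeta)\ge r^2$, and $r(\widehat u-u)\ge(r^2-\zeta^2)/2$. As the diagonal entries of $W$ are at most $2$, \eqref{eq:change} equals
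$$
\frac{r(u-\widehat u)}{4n}+\frac{r^2(W_{ii}+W_{\mu\mu})}{64n}\le\frac{2\zeta^2-r^2}{16n}.
$$
Summing over all steps gives $\sum r^2\le2\sum\zeta^2+16n(M+P)\ln(M+P)$, which implies~\eqref{eq:regret}.

It remains to count the repair steps. Apply the same estimates to the trivial model $a=b=0$, $\zeta=f$, for which $W^*=I$. The potential starts at $0$ and stays non-negative. It gains at most $1/8$ per revealed entry and loses at least $1/9$ per repair step. There are thus at most $9MP/8$ repair steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Use the forecasters of Lemma~\ref{lem:forecast}. That lemma gives the bound on the running time, and Lemma~\ref{lem:reliable} gives~\eqref{eq:reliable}.

Fix a model of size $n\le P$ and set $\theta:=\max_\mu\|\zeta_\mu\|^2$. At level $j$, with $M=2^j$, the revealed entries are among the $MP$ entries whose indices were drawn in advance. Each corresponding point $Z^j_{i_t}$ has law $\nu$. By~\eqref{eq:regret},
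$$
\E[\Loss_j]\le2MP\theta+CnL(M+P).
$$
Lemma~\ref{lem:cost}, with $h=2P\theta+CnL$ and $K=CnPL$, bounds the expected cost by
$$
C\left(L^4\frac n{\eps^2}+L^{3/2}\frac{P\sqrt n}{\eps}+L^3\frac{P\theta}{\eps^2}\right).
$$
The algorithm does not depend on the model, so we may take the infimum over models and over $n\le P$. Finally, the terms of~\eqref{eq:Phi} with $n>P$ exceed $P\eps^{-2}$, while the term with $n=1$ is at most $3P\eps^{-2}$. The restriction $n\le P$ therefore costs at most a factor $3$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:proof2}

We take $\nu$ uniform on $\{1,\dots,M\}$ and identify a family with a table in $\{0,1\}^{M\times P}$. We first show that sparse tables have small models.

\begin{lemma}\label{lem:sparse}
Let $k\ge1$. If every column, or every row, contains at most $k$ ones, then $d_n^A=d_n^B=0$ for $n\ge2k+1$. If at most one column is non-zero, then $d_1^A=d_1^B=0$.
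\end{lemma}

\begin{proof}
Suppose that each column $\mu$ has support $I_\mu$ with $|I_\mu|\le k$. For $z\in\{1,\dots,M\}$,
$$
f_\mu(z)=\clip\Big(1-\prod_{i\in I_\mu}(z-i)^2\Big)=\Big\langle k^{-1/2}\sum_{i\in I_\mu}e_i,\ k^{1/2}e_z\Big\rangle.
$$
The first expression is $\clip\langle a(\mu),b(z)\rangle$ with $b(z)=(1,z,\dots,z^{2k})$, a model (A) of size $2k+1$. The second is a model (B) of size $k$. For sparse rows, number the parameters from $1$ to $P$ and exchange the roles of $\mu$ and $z$ in the first expression. In the second, take $a(\mu)=e_\mu$ and let $b(z)$ be row $z$. Finally, a table with at most one non-zero column is a product $a(\mu)b(z)$ of two $\{0,1\}$-valued functions.
\end{proof}

Next, the column sums of a random sparse table are expensive to compute. The proof is a standard average-case argument, as in~\cite{HS,Heinrich}.

\begin{lemma}\label{lem:random}
Let $10^4\eps\le\beta\le1/2$ and $M:=\lfloor10^{-4}\beta\eps^{-2}\rfloor$. Let $\mathcal E$ be the set of tables with at most $2\beta M$ ones per column and at most $\lceil4\beta P\rceil$ ones per row. Suppose that, on each table of $\mathcal E$, an algorithm returns each column mean within $\eps$ with probability at least $3/4$. Then its expected cost is at least $PM/8\ge cP\beta\eps^{-2}$ on some table of $\mathcal E$.
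\end{lemma}

\begin{proof}
Note that $M\ge\frac12 10^{-4}\beta\eps^{-2}$, so that $\beta M\ge5000$. Let $\Pi$ be the law of a table of independent Bernoulli variables of mean $\beta$, conditioned on $\mathcal E$.

Fix $\mu$ and condition on the other columns. They contain at most $2\beta MP$ ones, so at most $M/2$ rows already contain $\lceil4\beta P\rceil$ ones. Call the other rows free. Let $\Pi_0$ be the law under which column $\mu$ has independent Bernoulli entries of mean $\beta$ in the free rows, and zeros elsewhere. The conditional law of column $\mu$ under $\Pi$ is $\Pi_0$ conditioned on having at most $2\beta M$ ones. By Markov's inequality, it is bounded by $2\Pi_0$.

Let $\mathcal H$ be the event that the algorithm stops, has read at most $M/4$ entries of column $\mu$, and is accurate for $\mu$. Under $\Pi_0$, condition on a run which reads at most $M/4$ entries of this column. The sum of the unread entries is then binomial, with variance $V\ge\beta M/8$. Its characteristic function has modulus at most $e^{-2Vx^2/\pi^2}$ for $|x|\le\pi$. By Fourier inversion, each of its values has probability at most $V^{-1/2}$. The answer is accurate for at most $2\eps M+1$ of these values. Hence
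$$
\Pi_0[\mathcal H]\le(2\eps M+1)\sqrt{\frac8{\beta M}}\le\frac{2\sqrt8}{100}+\sqrt{\frac8{5000}}<\frac18,
$$
and $\Pi[\mathcal H]\le1/4$. The answer is accurate with probability at least $3/4$ under $\Pi$. So more than $M/4$ entries of column $\mu$ are read with probability at least $1/2$. Summing over $\mu$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\Gamma$ be the worst-case expected cost on $\mathcal C_\rho$, and set $\psi(n):=n\eps^{-2}+P\sqrt n\,\eps^{-1}$. By Lemma~\ref{lem:sparse}, $\mathcal C_\rho$ contains all the tables with at most one non-zero column.

Take $M=\lfloor1/(3\eps)\rfloor$ and compare the zero table with a table containing a single one. The means of the corresponding column differ by at least $3\eps$, and the two runs coincide until this entry is read. On the zero table, every entry is therefore read with probability at least $1/2$. This gives
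\begin{equation}\label{eq:Peps}
\Gamma\ge PM/2\ge P/(12\eps).
\end{equation}
We also have $\Gamma\ge c\eps^{-2}$. For $\eps\le10^{-5}$, this is Lemma~\ref{lem:random} applied to a single column with $\beta=1/2$. For larger $\eps$, it follows from~\eqref{eq:Peps}. Thus $\Gamma\ge c\psi(1)$.

Let $n^*$ be the smallest $n\ge1$ with $P\rho_n^2\eps^{-2}\le\psi(n)$. Then $\Phi(\rho)\le2\psi(n^*)$, and the proof is complete if $n^*\le2$. Otherwise, set
$$
m:=n^*-1\ge2,\qquad\beta:=\frac1{16}\max\Big(\frac mP,\ \sqrt m\,\eps\Big).
$$
The minimality of $n^*$ gives $\rho_m^2>m/P+\sqrt m\,\eps\ge16\beta$. In particular, $\beta\le1/16$. Moreover,
$$
\Phi(\rho)\le4\psi(m)\le128P\beta\eps^{-2}.
$$
If $\beta<10^4\eps$, we conclude by~\eqref{eq:Peps}. If not, we conclude by Lemma~\ref{lem:random}, once we have checked that $\mathcal E\subset\mathcal C_\rho$.

Take a table in $\mathcal E$. For $n\le m$, the zero model shows that both widths are at most $\sqrt{2\beta}\le\rho_m\le\rho_n$. If $16\beta=m/P$, every row has at most $\lceil m/4\rceil\le m/2$ ones. If $16\beta=\sqrt m\,\eps$, every column has at most $2\beta M\le m/2$ ones. In both cases, Lemma~\ref{lem:sparse} with $k=\lfloor m/2\rfloor$ shows that both widths vanish for $n>m$.
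\end{proof}

\subsection{Proof of Theorem~\ref{th:adaptive}}\label{sec:proof3}

The answers of the Predict-and-Halve Algorithm depend on the signs $\xi^j$, so Lemma~\ref{lem:reliable} does not apply when the parameters depend on the answers. We use a single level instead, with a stopping rule of empirical Bernstein type (compare~\cite{HRMS}). In this proof, we set
$$
k_0:=\lceil\log_2(4/\eps)\rceil,\quad\Lambda:=\{2^{-1},\dots,2^{-k_0}\},\quad\tau:=\ln\frac{2(k_0P+|\mathcal Q|)}{\delta},\quad N:=\Big\lceil\frac{32\tau}{\eps^2}\Big\rceil.
$$

\textbf{The algorithm.} Draw a sample $\Zb$ of size $N$ and use the forecaster of Lemma~\ref{lem:forecast} for $N\times P$ tables, with one column per submitted parameter. For a parameter $\mu$, repeat steps 1 and 2 of the Predict-and-Halve Algorithm with fresh indices. Set $r_s:=f_\mu(Z_{i_s})-Y_s(i_s)$ and $S_t:=\sum_{s\le t}r_s^2$. Stop at the first $t$ such that
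\begin{equation}\label{eq:test2}
\min_{\lambda\in\Lambda}\big(\lambda S_t+\tau/\lambda\big)\le\eps t/2,
\end{equation}
and return $\frac1t\sum_{s\le t}\big(r_s+\frac1N\sum_iY_s(i)\big)$. The choice $\lambda=2^{-k_0}\in(\eps/8,\eps/4]$ shows that $t\le N$.

\medskip
\textbf{Accuracy.} Let $\overline r_s$ be the conditional mean of $r_s$ given $\Zb$ and the past. The answer equals
$$
\E_{\Zb}(f_\mu)+\frac1t\sum_{s\le t}(r_s-\overline r_s).
$$
Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the processes $\exp\big(\pm\lambda\sum_{s\le t}(r_s-\overline r_s)-\lambda^2S_t\big)$, $\lambda\in\Lambda$, are supermartingales. By optional stopping, Markov's inequality and~\eqref{eq:test2}, each answer is within $\eps/2$ of $\E_{\Zb}(f_\mu)$, except with probability $2k_0e^{-\tau}$. By Hoeffding's inequality, $|\E_{\Zb}(f_\mu)-\E[f_\mu(Z)]|\le\eps/2$ for all $\mu\in\mathcal Q$, except with probability $2|\mathcal Q|e^{-\tau}$. The total failure probability is at most $\delta$.

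\medskip
\textbf{Cost.} The total cost $T$ satisfies $T\le PN\le33P\tau\eps^{-2}$. This settles the terms with $n>\min(P,\eps^{-2})$. Fix a model on $\mathcal Q$ of size $n\le\min(P,\eps^{-2})$. We may assume that $\zeta^2\le4n$. This is automatic for type (A). For type (B), replace $\zeta$ by $f-\langle a,b\rangle$ wherever the latter is smaller in absolute value. Set
$$
\theta:=\max_{\mu\in\mathcal Q}\|\zeta_\mu\|^2,\qquad\widehat\theta:=\max_{\mu\in\mathcal Q}\E_{\Zb}(\zeta_\mu^2),\qquad H:=Cn(N+P)\ln(2NP).
$$
Inequality~\eqref{eq:regret} holds along every run, and each index is uniform given the past. Hence $\E[\Loss|\Zb]\le2\widehat\theta\,\E[T|\Zb]+H$. As~\eqref{eq:test2} fails before the last step, we obtain, for every $\lambda\in\Lambda$,
\begin{equation}\label{eq:T}
\E[T|\Zb]\le\frac{2\lambda}{\eps}\big(2\widehat\theta\,\E[T|\Zb]+H\big)+\frac{3P\tau}{\eps\lambda}.
\end{equation}
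Let $\lambda^*:=\min\big(1/2,\ \eps/(8\widehat\theta),\ \sqrt{P\tau/H}\big)$. We claim that
\begin{equation}\label{eq:T2}
\E[T|\Zb]\le\frac{20P\tau}{\eps\lambda^*}\le C\left(\frac{P\tau}\eps+\frac{P\tau\widehat\theta}{\eps^2}+\frac{\sqrt{P\tau H}}{\eps}\right).
\end{equation}
If $\lambda^*\ge2^{-k_0}$, this follows from~\eqref{eq:T} with $\lambda\in\Lambda\cap(\lambda^*/2,\lambda^*]$. Otherwise $\lambda^*<\eps/4$, and it follows from $T\le33P\tau\eps^{-2}$.

Finally, $e^x\le1+2x$ on $[0,1]$, so that $\E\big[e^{N\widehat\theta/(4n)}\big]\le|\mathcal Q|e^{2N\theta/(4n)}$. Jensen's inequality gives
$$
\E[\widehat\theta]\le2\theta+\frac{4n\ln|\mathcal Q|}{N}\le2\theta+n\eps^2\le2\theta+\sqrt n\,\eps.
$$
We take expectations in~\eqref{eq:T2}, use $\tau+\ln(2NP)\le C(L+\ln|\mathcal Q|)$, and take the infimum over models. This proves the theorem.\qed

\section{Three test cases}\label{sec:tests}

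The examples of this section are analytical. In each of them, Theorem~\ref{th:main} gives a cost of $\eps^{-2}+P\eps^{-1}$, up to powers of $L$. Up to logarithms, $1/\eps$ expectations then cost as much as one plain Monte-Carlo computation.

\subsection{Translates of a trapezoid}

The first test case of~\cite{BEL} is $f_\mu(z)=f(z-\mu)$, where $f=2\,\un_{[0,1/2]}*\un_{[0,3/2]}$. In $L^2(\R)$, set
$$
a(\mu):=\sqrt2\,\un_{[\mu,\mu+1/2]},\qquad b(z):=\sqrt2\,\un_{[z-3/2,z]}.
$$
Then $f_\mu(z)=\langle a(\mu),b(z)\rangle$, with $|a(\mu)|=1$ and $|b(z)|=\sqrt3$. Hence $d_3^B=0$ for every law of $Z$. The same holds if $z$ and $\mu$ are replaced by unknown real functions of variables of any dimension.

\subsection{A family without an efficient reduced basis}\label{sec:majority}

Let $m=2r+1$ and $\cP=\mathcal Z=\{-1,1\}^m$, so that $P=2^m$. Let $\nu$ be uniform and
$$
f_\mu(z):=\un_{\mu\cdot z>0}=\clip(\mu\cdot z).
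$$
Then $d^A_m=0$. The choice $a(\mu)=\mu/\sqrt m$, $b(z)=\sqrt m\,z$ shows that $d^B_{m^2}=0$. The polynomial-time version of Theorem~\ref{th:main} thus applies with $n=(\log_2P)^2$. In contrast,
\begin{equation}\label{eq:barrier}
d_n^2\ge\frac1{8m^3}\qquad\text{for all }n\le P/4.
\end{equation}

To see this, let $\chi_S(z)=\prod_{i\in S}z_i$. The Walsh expansion of the majority function~\cite[Theorem~5.19]{OD} gives
$$
g_\mu=\sum_{|S|\text{ odd}}\alpha_S\,\chi_S(\mu)\chi_S,\qquad|\alpha_S|=\frac12\cdot\frac{\binom rj}{\binom{2r}{2j}}\cdot4^{-r}\binom{2r}r\quad\text{for }|S|=2j+1.
$$
Vandermonde's identity and log-concavity give $\binom{2r}{2j}\le m\binom rj^2$. We also have $\binom{2r}{2j}\le4^r=P/2$ and $4^{-r}\binom{2r}r\ge1/m$. Thus $\alpha_S^2\ge1/(2Pm^3)$ for each of the $P/2$ odd sets $S$. For any space $V$ of dimension at most $n$,
$$
\frac1P\sum_\mu\dist(g_\mu,V)^2=\sum_{|S|\text{ odd}}\alpha_S^2\dist(\chi_S,V)^2\ge\frac{P/2-n}{2Pm^3},
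$$
which proves~\eqref{eq:barrier}.

The nominal reduced basis cost~\eqref{eq:RB} is therefore at least $P/(8m^3\eps^2)$ for every $n$. For $\eps=1/P$, it is of order $\eps^{-3}$ or more, against $\eps^{-2}$ for the Predict-and-Halve Algorithm, both up to logarithms.

\subsection{Failure probabilities}

Let $f_\mu=\un_{u_\mu>0}$, where only this binary outcome is observed. Assume that $\Prob[|u_\mu(Z)|\le t]\le\kappa t$ for all $\mu$ and all $t>0$. Assume also that, for each $n$, all the functions $u_\mu$ lie within $\sigma_n$ of some $n$-dimensional subspace of $L^2(\nu)$.

If $\|u_\mu-v\|\le\sigma_n$, then $\un_{u_\mu>0}\ne\un_{v>0}$ implies $|u_\mu|\le t$ or $|u_\mu-v|>t$. The circuit $\un_{\langle a,b\rangle>0}$ therefore gives
$$
(d_n^A)^2\le\inf_{t>0}\big(\kappa t+\sigma_n^2t^{-2}\big)\le2(\kappa\sigma_n)^{2/3}.
$$
Suppose that $\sigma_n\le\sigma_0e^{-\gamma n^\alpha}$ for some $\alpha,\gamma>0$. Then $P(d_n^A)^2\le1$ for some $n=O(L^{1/\alpha})$, and the expected number of evaluations is
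$$
O\big(L^{4+1/\alpha}(\eps^{-2}+P\eps^{-1})\big),
$$
with a constant depending only on $\kappa,\sigma_0,\gamma,\alpha$ and $q$. Here the decay is required of the hidden quantities $u_\mu$, and nothing is assumed about the Kolmogorov widths of the observed functions $f_\mu$.

\end{document}
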